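# Recovery below the Volterra Cascade of BBP Transitions: Optimal Limits when the Order is Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GOE matrix perturbed by $(b/N)M$, with $M_{ij}=Z_{\max(i,j)}$ and i.i.d. factors $Z_j$ of mean zero and variance one, undergoes a cascade of Baik–Ben Arous–Péché (BBP) transitions. Diagonalization first sees the $k$-th eigenvector of $M$ at $b=\pi(k-\frac12)$. We determine how much can be gained by other methods which, like diagonalization, are not told the order of the rows. With $N\to\infty$ taken first, the $k$-th eigenvector can be recovered in $O(N^2)$ operations when $b\gg\sqrt k$, and by no method when $b\ll\sqrt k$. For $1\ll b\ll\sqrt N$, the least mean-square error per entry of $M$ is $(4+2D+o(1))/b^2$. Here $D\in[0,1]$ is explicit, and tends to $1$ for Gaussian factors and to $0$ for random signs. In the limit $N\to\infty$ followed by $b\to\infty$, estimators that keep the observed eigenvectors have error at least $(16/3\pi+o(1))/b$, while for random signs a message-passing algorithm attains the optimal $(4+o(1))/b^2$.

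## I. Introduction

Random matrix theory tells us when a signal can be read from the spectrum of a noisy matrix. For a spike of finite rank the answer is the BBP transition [1]. Above a critical strength an eigenvalue leaves the bulk, and its eigenvector acquires a positive overlap with the spike [2].

Hisakado [3] found an infinite sequence of such transitions in a Wigner matrix whose entries share the factors $Z_{\max(i,j)}$. The spikes are the singular values of the Volterra operator, and for unit noise the critical couplings are $b_c^{(k)}=\pi(k-\frac12)$. The revised version of [3] proves this for GOE noise and factors with a finite fourth moment. At coupling $b$, diagonalization therefore reveals about $b/\pi$ modes of each sign.

In this paper we ask how far these thresholds can be lowered by using the whole matrix. If the order of the rows is known, one simply averages the entries that share a factor. Diagonalization makes no use of that order, so we compare it with all procedures that are not given the order either. For GOE noise and any factor law with mean zero and variance one, we prove the following.

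- For $1\ll b\ll\sqrt N$, the optimal error per entry is $(4+2D+o(1))/b^2$ (Theorem 1). The constant $4$ is the cost of the hidden order, and it does not depend on the law of the factors.
- With $N\to\infty$ first, the threshold for the $k$-th mode drops from order $k$ to order $\sqrt k$, and no further (Theorem 3). An efficient algorithm achieves this order.

For sign factors, with $N\to\infty$ and then $b\to\infty$, an efficient algorithm also attains the constant $4$ (Theorem 2).

The closest earlier results are of two kinds. For signals of finite rank, the limiting mutual information is given by variational formulas [4–6], and growing rank is studied in [7, 8]. Here the number of relevant modes diverges with $b$. We use from [5] only the existence of a limit, and obtain the constant from a scaling argument. For noisy sorting, Mao, Weed and Rigollet [9] determined the minimax rate up to constant factors; it is the analogue of our order $b^{-2}$. Thresholds and rates for related ordering problems appear in [10, 11]. Our model has unknown factors as well as an unknown order, and we find the leading constant. We rely on the I-MMSE identity [12] and on the notion of MMSE dimension [13]. Our algorithm adapts the multi-frequency message passing of Perry, Wein, Bandeira and Moitra [14], and we evaluate its fixed point by a sum rule.

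Section II defines the model. Section III computes what diagonalization can recover. Section IV determines the optimal error. Section V constructs the algorithm, and Section VI derives the thresholds for individual modes. Section VII contains the conclusions.

## II. The correlated Wigner matrix with hidden order

### A. Definition

Let $x_i=(t_i,Z_i)$, $i=1,\dots,N$, be i.i.d. The position $t_i$ is uniform on $[0,1]$ and independent of $Z_i$, and $\mathbb EZ_i=0$, $\mathbb EZ_i^2=1$. Let $r_i$ be the rank of $t_i$, so that $r$ is a uniform permutation. Put

$$
M_{ij}=\kappa(x_i,x_j),\qquad \kappa\big((t,z),(t',z')\big)=z\,\mathbb 1[t\ge t']+z'\,\mathbb 1[t<t'].
$$

We observe

$$
S=\sqrt\gamma\,M+\eta,\qquad \gamma=\frac{b^2}{N},\qquad H=\frac{S}{\sqrt N}. \tag{1}
$$

Here $\eta$ is an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it.

Sorting the indices by $r$ gives the model of [3] with $\sigma=1$. For general $\sigma$, replace $b$ by $b/\sigma$. A procedure that commutes with relabeling has the same performance in the two models, so our lower bounds apply to all such procedures in the original model.

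The optimal error is

$$
\mathcal E_N(b)=N^{-2}\,\mathbb E\big\|M-\mathbb E[M\mid S]\big\|_F^2 .
$$

The estimator $0$ has error $1$. Constants $C,c>0$ may change from line to line and depend at most on the law of $Z_1$.

### B. Information and error

We write $I$ for mutual information and $\operatorname{Ent}$ for Shannon entropy. Let $V$ be a square-integrable random symmetric matrix, let $Y=\sqrt\gamma V+\eta$, and let $V'$ be a sample from the posterior law of $V$. The I-MMSE identity [12] reads

$$
\frac{d}{d\gamma}I(V;Y)=\frac14\mathbb E\|V-\mathbb E[V\mid Y]\|_F^2=\frac18\mathbb E\|V-V'\|_F^2 . \tag{2}
$$

In particular, $I(V;Y)$ is concave in $\gamma$ and at most $\frac\gamma4\mathbb E\|V\|_F^2$. These statements also hold conditionally on side information.

For a single factor and $\xi\sim\mathcal N(0,1)$, set

$$
\psi(s)=I(Z_1;\sqrt sZ_1+\xi),\qquad d(s)=s\,\mathbb E\big(Z_1-\mathbb E[Z_1\mid \sqrt sZ_1+\xi]\big)^2 .
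$$

Then $\psi'(s)=d(s)/2s$, $0\le d\le1$, and $\psi(s)\le\frac12\log(1+s)$. The limit of $d$ at infinity, when it exists, is the MMSE dimension [13]. It equals $1$ for Gaussian factors and $0$ for signs.

## III. Spectral decomposition of $M$: what the cascade recovers

### A. The Volterra modes

Let $\omega_k=\pi(k-\frac12)$. The singular value expansion of the Volterra operator is $\mathbb 1[t<t']=2\sum_k\omega_k^{-1}\cos\omega_kt\,\sin\omega_kt'$. It gives

$$
\kappa(x,x')=\sum_{\omega\in\{\pm\omega_k\}}\frac{\varphi_\omega(x)\varphi_\omega(x')}{\omega},\qquad \varphi_\omega(t,z)=\cos\omega t+z\sin\omega t, \tag{3}
$$

and the $\varphi_\omega$ are orthonormal. We also write $\varphi_\omega$ for the vector $(\varphi_\omega(x_i))_i$.

By the law of large numbers, the vectors $N^{-1/2}\varphi_\omega$ with $|\omega|\le\Omega$ are asymptotically orthonormal. The squared Frobenius distance from $M/N$ to the corresponding truncation of (3) tends in probability to $\sum_{|\omega|>\Omega}\omega^{-2}$. The diagonal is negligible because $\max_iZ_i^2/N\to0$.

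Let $u_k$ be the unit eigenvector for the $k$-th largest eigenvalue of $M$. The Davis–Kahan theorem, with $\Omega\to\infty$, gives for fixed $k$

$$
\langle u_k,N^{-1/2}\varphi_{\omega_k}\rangle^2\to1\quad\text{in probability}. \tag{4}
$$

This is the usual approximation of a kernel matrix by its integral operator [15].

### B. The limit of diagonalization

The following benchmark comes from the standard overlap calculation [2].

**Proposition.** *Fix $b$, and let $v_1,\dots,v_N$ be the eigenvectors of $H$. For fixed $k$,*

$$
\max_j\langle v_j,u_k\rangle^2\le(1-\omega_k^2/b^2)_++o_P(1).
$$

*Every estimator of the form $\hat M=\sum_jc_jv_jv_j^\top$ satisfies*

$$
\liminf_{N\to\infty}\frac{\mathbb E\|M-\hat M\|_F^2}{N^2}\ \ge\ 2\sum_k\frac{1-(1-\omega_k^2/b^2)_+^2}{\omega_k^2}=\frac{16}{3\pi b}+O(b^{-2}). \tag{5}
$$

*Proof.* Let $e_\omega=\varphi_\omega/\|\varphi_\omega\|$, and let $\nu_\omega$ be the spectral measure of $H$ at $e_\omega$. Let $g$ be the Stieltjes transform of the semicircle law, and put $\vartheta=b/\omega$.

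For the truncated signal, the Woodbury formula and the orthogonal invariance of $\eta$ show that the Stieltjes transform of $\nu_\omega$ tends to $g/(1-\vartheta g)$ off the real axis. The remainder has small operator norm, so the same holds for $H$. The only atom of the limit measure has mass $(1-\vartheta^{-2})_+$ and lies at $\vartheta+1/\vartheta$. With (4), this proves the first claim.

For any coefficients $c_j$,

$$
\|M-\hat M\|_F^2\ge\|M\|_F^2-\sum_j(v_j^\top Mv_j)^2 .
$$

The sum $\sum_j\langle v_j,e_\omega\rangle^2\langle v_j,e_{\omega'}\rangle^2$ is at most the mass that $\nu_\omega\otimes\nu_{\omega'}$ gives to the diagonal. The diagonal is closed and the limiting atoms are distinct, so this mass is at most $\delta_{\omega\omega'}(1-\omega^2/b^2)_+^2+o_P(1)$. Insert the truncation of (3), let $\Omega\to\infty$, and use Fatou's lemma. This gives the inequality in (5).

The summand in (5) decreases in $\omega_k$ and is at most $2/b^2$. Comparison with an integral gives $\frac{2}{\pi b}(\frac53+1)+O(b^{-2})$. ∎

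## IV. The optimal error

### A. Statement

**Theorem 1.** *Suppose that $b\to\infty$ and $b^2/N\to0$. For every factor law with mean zero and variance one,*

$$
\boxed{\ b^2\,\mathcal E_N(b)=4+2D(b)+o(1),\qquad D(b)=\int_0^1d(b^2t)\,dt .\ } \tag{6}
$$

*In particular, $\mathcal E_N(b)\sim6/b^2$ for Gaussian factors and $\mathcal E_N(b)\sim4/b^2$ for signs.*

Since $b$ may grow arbitrarily slowly, (6) also holds in the limit $N\to\infty$ followed by $b\to\infty$.

We first reveal the factors $Z=(Z_i)$ and study the entropy that remains in the order. In a system of size $n$, put

$$
h_n(\gamma)=\frac1n\operatorname{Ent}(r\mid S,Z).
$$

We will show that $h_n(\gamma)+\log\gamma$ converges to a constant. Its value is not needed, because (2) involves only the derivative.

### B. Matrix error controls the order

Let $\operatorname{inv}(r,r')$ be the number of pairs that $r$ and $r'$ order differently.

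**Lemma 1.** *There is a function $\Delta(r,Z)$ with $\mathbb E\Delta\le Cn$ such that, for every configuration $(r',Z')$ with matrix $M'$,*

$$
\operatorname{inv}(r,r')\le C\|M-M'\|_F^2+\Delta .
$$

*Proof.* Choose $\delta,p>0$ with $\mathbb P(Z_1\ge2\delta)\ge p$ and $\mathbb P(Z_1\le-2\delta)\ge p$. Call a pair with $r_i<r_j$ *balanced* if, among the indices ranked strictly between them, at least $\frac p2(r_j-r_i)$ have factor $\ge2\delta$ and at least that many have factor $\le-2\delta$.

Let $\Delta$ count the unbalanced pairs. By Hoeffding's inequality, a pair at rank distance $l$ is unbalanced with probability at most $Ce^{-cl}$. Hence $\mathbb E\Delta\le Cn$.

Put $A=M-M'$ and $w_i=\sum_kA_{ik}^2$. At most $\delta^{-2}\|A\|_F^2$ pairs have $|A_{ij}|\ge\delta$. It remains to count the balanced pairs with

$$
r_i<r_j,\qquad r_i'>r_j',\qquad |A_{ij}|=|Z_j-Z_i'|<\delta .
$$

For such a pair, at least $\frac p2(r_j-r_i)$ indices $k$ satisfy $r_i<r_k<r_j$ and $|Z_k-Z_j|\ge2\delta$. Each of them falls into one of two cases.

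- If $r_k'<r_i'$, then $|A_{ik}|=|Z_k-Z_i'|\ge\delta$.
- If $r_k'>r_i'$, then $M'_{ik}=M'_{jk}$, so $|A_{ik}-A_{jk}|=|Z_k-Z_j|\ge2\delta$.

In both cases $A_{ik}^2+A_{jk}^2\ge\delta^2$. Therefore $w_i+w_j\ge\frac12p\delta^2|r_i-r_j|$.

Charge the pair to its endpoint with the larger $w$. A pair charged to $i$ has rank distance at most $4w_i/p\delta^2$, so at most $8w_i/p\delta^2$ pairs are charged to $i$. Summing over $i$ proves the lemma. ∎

For an integer $\ell\le n$, cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, except that the last has length in $[\ell,2\ell)$. Let $B_i$ be the number of the block containing $r_i$.

**Lemma 2.** *Let $r'$ be a posterior sample of $r$ given an observation $\mathcal O$.*

*(i) We have $\operatorname{Ent}(r\mid\mathcal O)\le n\big[1+\log\big(1+\mathbb E\operatorname{inv}(r,r')/n\big)\big]$.*

*(ii) If $\mathbb E\operatorname{inv}(r,r')\le\epsilon^2n\ell$ with $\epsilon\le1$, then $\operatorname{Ent}(B\mid\mathcal O)\le n\chi(\epsilon)$. Here $\chi$ is a universal function with $\chi(0+)=0$.*

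*Proof.* By data processing, it suffices to bound the entropies given $r'$. A nonnegative integer variable with mean $a$ has entropy at most

$$
(1+a)\log(1+a)-a\log a\le1+\log(1+a).
$$

Both sides are concave and increasing in $a$.

(i) Given $r'$, the numbers $\#\{j:r_j'<r_i',\ r_j>r_i\}$ determine $r$, and they sum to $\operatorname{inv}(r,r')$. Apply the entropy bound to each and use Jensen's inequality.

(ii) Place the cuts at half-integers. At most $4\epsilon n$ ranks lie at distance less than $\epsilon\ell$ from a cut. For all other indices, $|B_i-B_i'|\le|r_i-r_i'|/\epsilon\ell$. For the exceptional indices the same bound holds after adding $1$.

Next, $|r_i-r_i'|$ is at most the number of inversions involving $i$. Thus $\sum_i|r_i-r_i'|\le2\operatorname{inv}(r,r')$, as in [16]. It follows that $\sum_i\mathbb E|B_i-B_i'|\le6\epsilon n$. Apply the entropy bound to each $|B_i-B_i'|$, and add at most $6\epsilon n\log2$ for the signs. ∎

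### C. The entropy up to a bounded error

Given $B$ and $Z$, the entries joining different blocks say nothing about the orders inside the blocks. The blocks themselves are independent copies of the model. Since $B$ is a function of $r$,

$$
nh_n(\gamma)=\sum_{\text{blocks }Q}|Q|\,h_{|Q|}(\gamma)+\operatorname{Ent}(B\mid S,Z). \tag{7}
$$

**Lemma 3.** *For $1/n\le\gamma\le1$ we have $|h_n(\gamma)+\log\gamma|\le C$. For $2/n\le\gamma\le1$, a posterior sample given $(S,Z)$ satisfies $\mathbb E\operatorname{inv}(r,r')\le Cn/\gamma$.*

*Proof.* By (2) and Lemma 1,

$$
\mathbb E\operatorname{inv}(r,r')\le Cn(1-h_n'). \tag{8}
$$

Lemma 2(i) then gives $e^{h_n}\le C(1-h_n')$, which can be written as

$$
(e^{-h_n})'+e^{-h_n}\ge1/C .
$$

Integrating from $0$ yields $e^{-h_n(\gamma)}\ge(1-e^{-\gamma})/C$. Hence $h_n(\gamma)\le\log(1/\gamma)+C$ for $\gamma\le1$.

In a system of size $j$ we have $\mathbb E\|M\|_F^2=j^2$, so

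$$
h_j(\gamma)\ge\frac{\log j!}{j}-\frac{\gamma j}4\ge\log j-1-\frac{\gamma j}4 .
$$

Use (7) with $\ell=\lceil1/\gamma\rceil$. All block lengths lie in $[1/\gamma,4/\gamma]$, so $h_n(\gamma)\ge\log(1/\gamma)-2$.

Finally, convexity gives $-h_n'(\gamma)\le\frac2\gamma[h_n(\gamma/2)-h_n(\gamma)]\le C/\gamma$. Insert this in (8). ∎

### D. Scale invariance

We need one result on signals of finite rank.

**Fact 1** (Reeves [5, Corollary 1]). *Let $(X_i,Z_i)$ be i.i.d., with $X_i$ a bounded vector of fixed dimension. Let $X$ be the matrix with rows $X_i$, and let $A$ be a fixed symmetric matrix. Then $n^{-1}I(X;\,n^{-1/2}XAX^\top+\eta\mid Z)$ converges as $n\to\infty$.*

Reference [5] uses independent noise on all ordered pairs. Symmetrizing the observation is a sufficient statistic and gives the form above.

**Lemma 4.** *There is a constant $c_Z$ such that $h_N(\gamma)+\log\gamma\to c_Z$ whenever $\gamma\to0$ and $N\gamma\to\infty$.*

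*Proof.* Let $F_n(L)=n^{-1}I(r;S\mid Z)$ at $\gamma=L/n$. By (2), $F_n$ is $\frac14$-Lipschitz. We first show that it has a limit $F(L)$.

For a symmetric matrix $V=V(x_1,\dots,x_n)$, write $I[V]=I(x;V+\eta\mid Z)$. Suppose that $\sqrt{1+\epsilon}\,U$ and $\sqrt{1+1/\epsilon}\,(V-U)$ are observed with independent GOE noises. Dividing by the two prefactors and adding gives $V$ plus one GOE noise. By data processing, subadditivity and concavity,

$$
I[V]\le(1+\epsilon)I[U]+\tfrac14(1+1/\epsilon)\,\mathbb E\|V-U\|_F^2 .
$$

Take $V=\sqrt{L/n}\,M$. Build $U$ in the same way from a bounded symmetric kernel of finite rank within $\epsilon$ of $\kappa$ in $L^2$. Applying the inequality in both directions gives $|I[V]-I[U]|/n\le CL\epsilon+o(1)$. Since $I[U]/n$ converges by Fact 1 and $\epsilon$ is arbitrary, $F_n(L)$ converges.

Now fix a large $L$ and use (7) with $n=N$ and $\ell=\lceil L/\gamma\rceil$. Then $\ell\to\infty$, $\ell\gamma\to L$ and $\ell/N\to0$. For a block of length $\ell$,

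$$
h_\ell(\gamma)+\log\gamma=\frac{\log\ell!}{\ell}+\log\gamma-F_\ell(\ell\gamma)\ \longrightarrow\ c(L):=\log L-1-F(L).
$$

By Lemma 3, the last block contributes $O(\ell/N)$ to $h_N(\gamma)+\log\gamma$. Lemmas 3 and 2(ii) give $\operatorname{Ent}(B\mid S,Z)\le N\chi(\sqrt{C/L})$.

Thus every limit point of $h_N(\gamma)+\log\gamma$, along every admissible sequence, lies in

$$
\big[c(L),\ c(L)+\chi(\sqrt{C/L})\big].
$$

The length of this interval tends to zero as $L\to\infty$, so there is only one limit point. ∎

### E. Unknown factors: proof of Theorem 1

Define

$$
J(\gamma)=\frac1NI(r,Z;S)=\frac1NI(Z;S)+\frac{\log N!}{N}-h_N(\gamma).
$$

By (2), $J$ is concave and $\gamma J'(\gamma)=b^2\mathcal E_N(b)/4$. Put $\Lambda(s)=\int_0^1\psi(st)\,dt$. We claim that

$$
N^{-1}I(Z;S)=\Lambda(b^2)+o(1). \tag{9}
$$

*Upper bound.* Given $r$, the factor of rank $j$ is observed with total signal-to-noise ratio $\gamma(j-\frac12)$. Since $r$ and $Z$ are independent,

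$$
I(Z;S)\le I(Z;S\mid r)\le\sum_{j\le N}\psi(\gamma j)\le N\Lambda(b^2)+\psi(b^2).
$$

*Lower bound.* The upper bound and Lemma 3 give $J(\gamma)\le C\log b$. Concavity gives $\gamma J'\le J$, so $\mathcal E_N\le Cb^{-2}\log b$. By Lemma 1, a posterior sample given $S$ alone satisfies

$$
\mathbb E\operatorname{inv}(r,r')\le CN^2b^{-2}\log b .
$$

With $\ell=\lceil N/b\rceil$, Lemma 2(ii) therefore gives $\operatorname{Ent}(B\mid S)=o(N)$.

Given $B$, every entry joining $i$ to a lower block is a noisy copy of $\sqrt\gamma Z_i$. There are at least $(r_i-2\ell)_+$ such entries, and different indices use disjoint sets of entries. Hence

$$
I(Z;S)\ge I(Z;S\mid B)-\operatorname{Ent}(B\mid S)\ge N\Lambda(b^2)-2\ell\,\psi(b^2)-o(N).
$$

Since $\ell\,\psi(b^2)=O(Nb^{-1}\log b)$, this proves (9).

*Differentiation.* By (9) and Lemma 4, for each fixed $\lambda\in[\frac12,2]$,

$$
J(\lambda\gamma)-J(\gamma)=\Phi_b(\lambda)+o(1),\qquad \Phi_b(\lambda)=\log\lambda+\Lambda(\lambda b^2)-\Lambda(b^2).
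$$

The derivative

$$
\Phi_b'(\lambda)=\frac1\lambda+\frac1{2\lambda^2}\int_0^\lambda d(b^2t)\,dt
$$

is Lipschitz on $[\frac12,2]$, uniformly in $b$. By concavity, $\gamma J'(\gamma)$ lies between the difference quotients at $\lambda=1\pm\epsilon$. Both equal $\Phi_b'(1)+O(\epsilon)+o(1)$. Letting $\epsilon\to0$ gives $\gamma J'(\gamma)=1+\frac12D(b)+o(1)$, which is (6). ∎

## V. Message passing across the cascade

The modes in (3) are orthogonal, but they are all functions of the same variables $x_i$. The low modes therefore carry information about the high ones. We exploit this by encoding the position of each index as an angle.

### A. A sum rule on the circle

Let $m$ range over the odd integers $1,3,\dots,R$, and put $a_m=2/\pi m$. These are the Volterra singular values. For $q=(q_m)$ with $0\le q_m\le1$, let $\mathcal C(q)$ be the channel

$$
y_m=\beta a_m\sqrt{q_m}\,e^{im\theta}+\xi_m, \tag{10}
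$$

where the $\xi_m$ are independent circular complex Gaussians with $\mathbb E|\xi_m|^2=1$.

Posteriors in this channel always refer to the uniform prior on the whole circle. Define

$$
G_m(y)=\mathbb E[e^{im\theta}\mid y],\qquad (Tq)_m=\mathbb E|G_m|^2,\qquad e(q)=1-2\sum_{m\le R}a_m^2q_m^2 .
$$

Let $\alpha\in(-\pi,\pi]$ be the difference between a posterior sample and $\theta$. By rotation invariance, $\alpha$ is independent of $\theta$. Its law is symmetric, and $\mathbb E\cos m\alpha=(Tq)_m$.

**Lemma 5.** *Let $\beta$ exceed an absolute constant, and suppose that $q_1^0\ge\frac12$. For all large $n$, the iterate $q^n=T^nq^0$ satisfies*

$$
e(q^n)\le\frac4{\beta^2}+C\Big(e^{-c\beta^2}+\frac1R\Big), \tag{11}
$$

*and in the channel $\mathcal C(q^n)$ we have $\mathbb E|\alpha|\le C(\beta^{-2}+R^{-1})$.*

*Proof.* **Step 1: a fixed point.** Suppose that $q_1\ge\frac12$. Then $\arg y_1$ is within $\pi/8$ of $\theta$, except with probability $e^{-c\beta^2}$. The same holds for a posterior sample, which has the same joint law with $y$. Hence

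$$
p:=\mathbb P(|\alpha|>\pi/4)\le2e^{-c\beta^2},
$$

and $(Tq)_1\ge\frac12$ for large $\beta$.

The map $T$ is continuous. It is also monotone, since a channel with smaller $q$ can be simulated by adding noise. The iterates of $(\frac12,0,\dots,0)$ therefore increase to a fixed point $q^*$, and $\liminf_n q^n\ge q^*$. It suffices to prove (11) for $q^*$.

**Step 2: integration by parts.** Work in $\mathcal C(q^*)$. Let $\theta_0$ be the true angle, let $\theta_1,\theta_2$ be conditionally independent posterior samples, and put $\alpha_{jk}=\theta_j-\theta_k$. Each $\alpha_{jk}$ with $j\ne k$ has the law of $\alpha$. The posterior density at $\phi$ is proportional to $\exp[K(\phi-\theta_0)+X(\phi)]$, where

$$
K(\phi)=2\beta^2\sum_{m\le R}a_m^2q_m^*\cos m\phi
$$

and $X$ is a centered Gaussian process with covariance $K(\phi-\phi')$.

Let $\operatorname{tri}(\phi)=\arcsin(\sin\phi)$. Integration by parts on the circle gives

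$$
\mathbb E\big[\operatorname{tri}'(\alpha_{10})+\operatorname{tri}(\alpha_{10})\big(K'(\alpha_{10})+X'(\theta_1)\big)\big]=0 .
$$

Since $K'$ is odd, Gaussian integration by parts, followed by an exchange of the two samples, gives

$$
\begin{aligned}
\mathbb E[\operatorname{tri}(\alpha_{10})X'(\theta_1)]&=-\mathbb E[\operatorname{tri}(\alpha_{10})K'(\alpha_{12})]\\
&=-\tfrac12\mathbb E\big[(\operatorname{tri}(\alpha_{10})-\operatorname{tri}(\alpha_{20}))K'(\alpha_{12})\big].
\end{aligned}
$$

Outside an event of probability $2p$, we have $\operatorname{tri}'(\alpha_{10})=1$ and $\operatorname{tri}(\alpha_{10})-\operatorname{tri}(\alpha_{20})=\operatorname{tri}(\alpha_{12})$. Therefore

$$
1+\tfrac12\mathbb E[\operatorname{tri}(\alpha)K'(\alpha)]=O\big(p(1+\|K'\|_\infty)\big). \tag{12}
$$

**Step 3: self-consistency.** Let $\operatorname{sq}(\phi)=\operatorname{sgn}\sin\phi$. Its Fourier partial sums $\operatorname{sq}_R(\phi)=2\sum_{m\le R}a_m\sin m\phi$ are uniformly bounded. Let $\alpha'$ be an independent copy of $\alpha$. The fixed point equation $q^*_m=\mathbb E\cos m\alpha'$ gives

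$$
K'(\phi)=-\frac{2\beta^2}{\pi}\,\mathbb E\operatorname{sq}_R(\phi-\alpha').
$$

In particular $\|K'\|_\infty\le C\beta^2$. Insert this in (12) and symmetrize in $\alpha,\alpha'$ as before:

$$
\frac{\beta^2}{2\pi}\,\mathbb E\big[\operatorname{tri}(\alpha-\alpha')\operatorname{sq}_R(\alpha-\alpha')\big]=1+O(\beta^2p).
$$

Summation by parts gives $|\operatorname{sq}-\operatorname{sq}_R|\le C/(R|\sin\phi|)$. Also $|\operatorname{tri}\phi|\le\frac\pi2|\sin\phi|$, and $\operatorname{tri}(\phi)\operatorname{sq}(\phi)=|\phi|$ for $|\phi|\le\pi/2$. With $|\cdot|$ denoting distance on the circle, we obtain the sum rule

$$
\boxed{\ \frac2\pi\,\mathbb E|\alpha-\alpha'|=\frac4{\beta^2}+O\Big(p+\frac1R\Big).\ } \tag{13}
$$

**Step 4: conclusion.** On $[-\pi,\pi]$ we have $\frac2\pi|\phi|=1-2\sum a_m^2\cos m\phi$, where the sum runs over all positive odd $m$. In any channel $\mathcal C(q)$, it follows that

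$$
\frac2\pi\mathbb E|\alpha-\alpha'|\le e(Tq)\le\frac2\pi\mathbb E|\alpha-\alpha'|+\frac CR .
$$

At $q^*$, the right inequality and (13) prove (11). In $\mathcal C(q^n)$, the symmetry of $\alpha'$ gives

$$
\mathbb E|\alpha-\alpha'|=\tfrac12\mathbb E\big(|\alpha-\alpha'|+|\alpha+\alpha'|\big)\ge\mathbb E|\alpha|-\pi p .
$$

The left inequality and (11) then give the bound on $\mathbb E|\alpha|$. ∎

### B. State evolution

From here on $b$ is fixed as $N\to\infty$. We allow $x_i$ to contain additional i.i.d. variables.

**Fact 2** (state evolution [17, 18]). *Let $W=\eta/\sqrt N$ be independent of the i.i.d. variables $x_i$. Let $f_n(\cdot\,;x)$ be maps of a fixed Euclidean space, bounded together with two derivatives uniformly in $x$, with $f_0$ depending on $x$ alone. Define centered Gaussian vectors $\xi^n$, independent of $x$, and matrices $\Gamma_n$ by*

$$
\operatorname{Cov}\xi^{n+1}=\mathbb E[f_nf_n^\top(\xi^n;x)],\qquad \Gamma_n=\mathbb E[\partial f_n(\xi^n;x)],\qquad\Gamma_0=0 .
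$$

*Let $w^{n+1}=Wf_n(w^n)-f_{n-1}(w^{n-1})\Gamma_n^\top$, where $f_n$ acts row by row. Then*

$$
N^{-1}\sum_i\Psi(w_i^n;x_i)\to\mathbb E\Psi(\xi^n;x)
$$

*in probability, for every bounded $\Psi$ that is Lipschitz in its first argument uniformly in $x$.*

The references use the empirical mean of $\partial f_n$. It converges to $\Gamma_n$, and the substitution changes the iterates by $o_P(\sqrt N)$.

We run the same iteration with the observed matrix:

$$
y^{n+1}=Hf_n(y^n)-f_{n-1}(y^{n-1})\Gamma_n^\top . \tag{14}
$$

The conclusion of Fact 2 then holds with $\xi^n$ replaced everywhere by $\mu_n(x)+\xi^n$, where

$$
\mu_{n+1}(x)=b\,\mathbb E\big[\kappa(x,x')\,f_n(\mu_n(x')+\xi^n;x')\mid x\big] \tag{15}
$$

and $x'$ is an independent copy of $x$.

To see this, apply Fact 2 to $f_n(\cdot+\mu_n(x);x)$ and put $\tilde y^n=w^n+\mu_n$. For a bounded kernel of finite rank, Fact 2 gives

$$
\Big\|\frac bNMf_n(\tilde y^n)-\mu_{n+1}\Big\|_F=o_P(\sqrt N).
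$$

Since $f_n$ is bounded, approximation in $L^2$ extends this to $\kappa$. Thus $\tilde y^n$ satisfies (14) up to $o_P(\sqrt N)$. The maps $f_n$ are Lipschitz and $\|H\|=O_P(1)$, so induction gives $\|y^n-\tilde y^n\|_F=o_P(\sqrt N)$.

A fixed number of steps costs $O(N^2)$ operations, with a constant depending on $b$ and the factor law. We count evaluations of fixed functions and draws of random variables at unit cost.

### C. Sign factors: the constant $4$ is attained

**Theorem 2.** *Let $Z_i=\pm1$. For every sufficiently large $b$ there is an estimator $\hat M$, computed from $S$ in $O(N^2)$ operations, such that*

$$
\limsup_{N\to\infty}\frac{\mathbb E\|M-\hat M\|_F^2}{N^2}\le\frac4{b^2}+Ce^{-cb^2}.
$$

*Proof.* Put $\theta_i=\frac\pi2Z_it_i$, which is uniform on $[-\frac\pi2,\frac\pi2]$. Then $M_{ij}=\operatorname{sq}(\theta_i+\theta_j)$. This is the standard representation of a threshold graph [19].

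We describe the iteration in the limit given by state evolution. Call random variables $G_m$ *messages of quality $q$* if $G_m=e^{im\theta}\tilde G_m$, where the vector $\tilde G$ is independent of $(t,Z)$ and

$$
\mathbb E\tilde G_m=\mathbb E|\tilde G_m|^2=q_m .
$$

By rotation invariance, the posterior means in $\mathcal C(q)$ are messages of quality $Tq$, whatever the actual law of $\theta$. They are bounded functions of $y$ with bounded derivatives.

Start with $f_0=1$. By (15), the output is $bZt+\xi$. Rescaling gives $\hat\theta=\theta+\mathcal N(0,v)$ with $v=\pi^2/4b^2$. Set $G_1=e^{-v/2}e^{i\hat\theta}$, and $G_m=0$ for $m>1$. These are messages of quality $q^0=(e^{-v},0,\dots,0)$, and $q_1^0\ge\frac12$ for large $b$.

Given messages of quality $q$, use $f_n=(\overline{G_m})_m$, regarded as a real vector. Every nonzero even frequency integrates to zero over an interval of length $\pi$. Hence

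$$
\mathbb EG_m\overline{G_l}=q_m\delta_{ml},\qquad \mathbb EG_mG_l=0,\qquad (\mu_{n+1})_m=-i\,b\,a_mq_me^{im\theta}.
$$

Multiply coordinate $m$ of the output by $i/\sqrt{q_m}$, discarding the coordinates with $q_m=0$. The result is exactly $\mathcal C(q)$ with $\beta=b$. Each step therefore replaces $q$ by $Tq$.

Once the quality is $q^n$, output

$$
\hat M_{ij}=2\sum_{m\le R}a_m\operatorname{Im}\big(G_{m,i}\,G_{m,j}\big),
$$

where $G_{m,i}$ is the message at index $i$. By the same orthogonality, both $N^{-2}\langle M,\hat M\rangle$ and $N^{-2}\|\hat M\|_F^2$ tend to $2\sum_m a_m^2(q_m^n)^2$. The entries are bounded, so the expected error tends to $e(q^n)$. Apply Lemma 5 with $R$ and then $n$ large. ∎

For an error of $(4+o(1))/b^2$, any cutoff $R\gg b^2$ suffices.

## VI. A square-root hierarchy of thresholds

### A. Statement

**Theorem 3.** *Let the factors have any law with mean zero and variance one. Fix $k\ge1$ and $b\ge1$.*

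*(a) Every unit vector $\hat u$ computed from $S$ satisfies*

$$
\limsup_{N\to\infty}\mathbb E\langle\hat u,u_k\rangle^2\le C\Big(\mathbb E\Big[(1+Z_1^2)\min\Big\{1,\frac{(1+Z_1^2)\,b^2}{k}\Big\}\Big]\Big)^{1/2}.
$$

*The right side tends to zero as $k/b^2\to\infty$. If $\mathbb EZ_1^4<\infty$, it is at most $Cb/\sqrt k$.*

*(b) A randomized algorithm using $O(N^2)$ operations returns a unit vector with*

$$
\liminf_{N\to\infty}\mathbb E\langle\hat u,u_k\rangle^2\ge1-C(k/b^2)^{1/3}.
$$

Couplings below $1$ can be simulated by adding noise, so they are covered by (a) at $b=1$. The coupling needed to recover the $k$-th mode is thus

$$
\boxed{\ b\asymp\sqrt k,\quad\text{in place of}\quad b_c^{(k)}=\pi(k-\tfrac12).\ }
$$

### B. The lower bound

Write $\omega=\omega_k$ and $\varphi_i=\varphi_\omega(x_i)$, so that $\varphi_i^2\le1+Z_i^2$. By (4), we may replace $u_k$ by $N^{-1/2}\varphi$. The expected squared overlap is then at most $N^{-1}\mathbb E\|\mathbb E[\varphi\varphi^\top\mid S]\|_{\rm op}$.

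The diagonal contributes at most $N^{-1}\mathbb E\max_i(1+Z_i^2)=o(1)$. Bounding the rest by its Frobenius norm and using exchangeability gives

$$
\mathbb E\langle\hat u,u_k\rangle^2\le\Big(\mathbb E\big[\mathbb E[\varphi_1\varphi_2\mid S]^2\big]\Big)^{1/2}+o(1). \tag{16}
$$

Divide $[0,1]$ into periods of length $2\pi/\omega$ and one shorter remainder. Inside each period, pair $t$ with the point $\bar t$ at distance $\pi/\omega$. Replacing $t_1$ by $\bar t_1$ changes the sign of $\varphi_1$.

Reveal all the factors, all $t_j$ with $j\ge2$, and the unordered pair $\{t_1,\bar t_1\}$. If $t_1$ lies in the remainder, reveal it as well. This extra conditioning can only increase the right side of (16).

Outside the remainder, one uniform sign is left unknown. Its two values give Gaussian observations whose means are at squared distance

$$
\delta^2=\gamma\sum_{j\ge2}\mathbb 1[t_j\text{ lies between }t_1\text{ and }\bar t_1]\,(Z_1-Z_j)^2 .
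$$

The information about this sign is at most $\delta^2/8$. By Pinsker's inequality, its posterior mean has second moment at most $\min\{1,\delta^2/4\}$.

The event that $t_1$ lies in the remainder, or that $t_2$ lies between $t_1$ and $\bar t_1$, has probability at most $3\pi/\omega$. It is independent of the factors. Given $x_1$ and $x_2$, the terms of $\delta^2$ with $j\ge3$ have total mean at most $\pi b^2(1+Z_1^2)/\omega$. Jensen's inequality now gives

$$
\mathbb E\big[\mathbb E[\varphi_1\varphi_2\mid S]^2\big]\le\frac Ck+C\,\mathbb E\Big[(1+Z_1^2)\min\Big\{1,\frac{(1+Z_1^2)b^2}{k}\Big\}\Big].
$$

For $b\ge1$ the second term absorbs the first. This proves the bound in (a), and dominated convergence shows that it vanishes as $k/b^2\to\infty$. ∎

### C. The algorithm for arbitrary factors

For a general factor law we reach the channel (10) with a different angle,

$$
\theta=\pi t^2\in[0,\pi].
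$$

We may assume that $b$ is large and $k\le b^2$, since otherwise (b) is vacuous for large $C$.

**Step 1: weights.** Draw a new GOE matrix $\eta'$ and form $S^\pm=(S\pm\eta')/\sqrt2$. These are two observations with independent GOE noises and coupling $b_1=b/\sqrt2$.

The row sums of a GOE matrix, divided by $\sqrt N$, have covariance $I+\mathbf 1\mathbf 1^\top/N$. Also $\mathbb E[\kappa(x,x')\mid x]=zt$. Up to $o_P(\sqrt N)$ in Euclidean norm, the vector $S^+\mathbf 1/(b_1\sqrt N)$ therefore has entries

$$
\zeta_i=Z_it_i+g_i/b_1,
$$

with independent standard Gaussians $g_i$. We include $\zeta_i$ in $x_i$ and run (14) on $S^-$. In the definition of messages, $\tilde G$ is now required to be independent of $(t,Z,\zeta)$. We compute the state evolution with the unbounded weight $\zeta$ first, and justify this in Step 4.

**Step 2: the iteration.** Take $f_0=\zeta$. The output is $\frac12b_1(1-t^2)$ plus an independent Gaussian of variance $\frac13+b_1^{-2}$. This gives $\theta+\mathcal N(0,O(b^{-2}))$. As in Section V C, we obtain messages with $q_1^0\ge\frac12$.

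Given messages of quality $q$, take $f_n=(\zeta G_m)_m$. Since $\mathbb E[\zeta\mid t]=0$ and $\mathbb E[Z\zeta\mid t]=t$, equation (15) gives

$$
(\mu_{n+1})_m=b_1q_m\int_t^1s\,e^{im\pi s^2}\,ds=\frac{i\,b_1a_mq_m}{4}\,(1+e^{im\theta}). \tag{17}
$$

The factor $Z$ has dropped out of the signal.

To bound the noise, let $P=\operatorname{Re}\sum_mc_mG_m$ for complex numbers $c_m$. For fixed $\tilde G$, this is a trigonometric polynomial in $\tau=t^2$, with

$$
\|P\|^2:=\int_0^1P^2\,d\tau=\frac12\sum_m|c_m\tilde G_m|^2,\qquad \sup P^2\le2R\|P\|^2 .
$$

Splitting the integral at $\tau=1/R$ gives $\int_0^1P^2\,d\tau/(2\sqrt\tau)\le3\sqrt R\,\|P\|^2$. Let $R$ be the largest odd integer not exceeding $b_1^4$. Then

$$
\mathbb E[\zeta^2P^2]=\mathbb E\int_0^1(\tau+b_1^{-2})\,P^2\,\frac{d\tau}{2\sqrt\tau}\le4\,\mathbb E\|P\|^2=2\sum_m|c_m|^2q_m .
$$

The noise covariance is thus dominated by that of independent circular Gaussians with variances $4q_m$.

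Add fresh Gaussian noise to reach exactly this covariance. Subtract the constant in (17) and divide by $2i\sqrt{q_m}$, discarding coordinates with $q_m=0$. The result is $\mathcal C(q)$ with $\beta=b_1/8$.

By Lemma 5, after finitely many steps a posterior sample is $\hat\theta=\theta+\alpha$. Here $\alpha$ is independent of $(t,Z,\zeta)$, and $\mathbb E|\alpha|\le C/b^2$.

**Step 3: the mode.** Represent $\hat\theta$ in $(-\pi,\pi]$, and define

$$
\hat t=\sqrt{|\hat\theta|/\pi},\qquad \rho=(k/b^2)^{1/3},\qquad s=\max(\hat t,\rho),\qquad \hat\varphi=\cos\omega\hat t+\frac\zeta s\sin\omega\hat t .
$$

Then $|\hat t^2-t^2|\le|\alpha|$. Together with $(t-s)^2\le|t^2-s^2|$, this gives

$$
|e^{i\omega\hat t}-e^{i\omega t}|^2\le4\cdot\mathbb 1[t\le\rho]+\frac{2\omega|\alpha|}{\rho},\qquad \Big(\frac ts-1\Big)^2\le\mathbb 1[t\le\rho]+\frac{|\alpha|}{\rho^2}.
$$

Moreover $\zeta/s-Z=Z(t/s-1)+g/(b_1s)$, and $(Z,g)$ is independent of $(t,\hat t)$. Hence

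$$
\mathbb E(\hat\varphi-\varphi_\omega)^2\le C\Big(\rho+\frac{k}{b^2\rho}+\frac1{b^2\rho^2}\Big)\le C\rho . \tag{18}
$$

**Step 4: bounded weights.** In the actual iteration, clip $\zeta$ to $[-L,L]$ inside each $f_n$. Keep the functions $G_m$ and the added noises chosen above, and use the matrices $\Gamma_n$ of the clipped recursion. Section V B now applies. The $o_P(\sqrt N)$ error of Step 1 is harmless, because $f_n$ is Lipschitz in $\zeta$.

As $L\to\infty$, dominated convergence shows, step by step, that the means (15) and the covariances converge to those computed above. There are finitely many steps, so (18) holds for some finite $L$ after doubling $C$.

Averaging over the posterior draw turns a bounded function of $\hat\theta$ into a Lipschitz function of $y$. The squared error is at most $C\rho^{-2}(1+Z^2+\zeta^2)$, which is integrable. State evolution and truncation therefore give

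$$
N^{-1}\|\hat\varphi-\varphi_\omega\|^2\le C\rho+o_P(1).
$$

Take $\hat u=\hat\varphi/\|\hat\varphi\|$. By (4), $1-\langle\hat u,u_k\rangle^2\le C\rho+o_P(1)$, which proves (b). ∎

## VII. Conclusions

We have compared the Volterra cascade with all procedures that are not given the order of the rows. For GOE noise, in the limit $N\to\infty$ followed by $b\to\infty$, the results are as follows.

| Procedure | Modes recovered | Error per entry |
|---|---|---|
| Eigenvectors of $H$ | $k\lesssim b/\pi$ | at least $(16/3\pi+o(1))/b$ |
| Best possible | $k\ll b^2$, and none with $k\gg b^2$ | $(4+2D+o(1))/b^2$ |
| Message passing | $k\ll b^2$, for every factor law | $(4+o(1))/b^2$ for sign factors |

The scale $b^2$ has a simple interpretation. Moving one index by $\Delta t$ changes about $N\Delta t$ entries, with total signal-to-noise ratio of order $b^2\Delta t$. Positions can therefore be resolved to about $b^{-2}$. Diagonalization treats each Volterra mode as a separate spike, and it loses all wavelengths below about $b^{-1}$.

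Two questions remain open. We attain the exact constant efficiently only for sign factors, and we do not know whether the Gaussian constant $6$ can be reached in polynomial time. We also have not determined the optimal overlap when $k/b^2$ tends to a positive constant.

## References

1. J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).
2. F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).
3. M. Hisakado, *A cascade of Volterra-operator BBP transitions in a correlated Wigner matrix*, arXiv:2607.10503.
4. M. Lelarge and L. Miolane, Probab. Theory Relat. Fields **173**, 859 (2019).
5. G. Reeves, *Information-theoretic limits for the matrix tensor product*, IEEE J. Sel. Areas Inf. Theory **1**, 777 (2020); arXiv:2005.11273.
6. H.-B. Chen, J.-C. Mourrat and J. Xia, *Statistical inference of finite-rank tensors*, arXiv:2104.05360.
7. F. Pourkamali, J. Barbier and N. Macris, *Matrix inference in growing rank regimes*, arXiv:2306.01412.
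8. J. Barbier, F. Camilli, J. Ko and K. Okajima, *On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance*, arXiv:2411.01974.
9. C. Mao, J. Weed and P. Rigollet, *Minimax rates and efficient algorithms for noisy sorting*, Proc. ALT (2018).
10. D. Kunisky, D. A. Spielman, A. S. Wein and X. Yu, *Statistical inference of a ranked community in a directed graph*, Proc. STOC (2025).
11. N. Flammarion, C. Mao and P. Rigollet, *Optimal rates of statistical seriation*, arXiv:1607.02435.
12. D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
13. Y. Wu and S. Verdú, IEEE Trans. Inf. Theory **57**, 4857 (2011).
14. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Comm. Pure Appl. Math. **71**, 2275 (2018).
15. V. Koltchinskii and E. Giné, Bernoulli **6**, 113 (2000).
16. P. Diaconis and R. L. Graham, J. R. Stat. Soc. B **39**, 262 (1977).
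17. A. Javanmard and A. Montanari, Inf. Inference **2**, 115 (2013).
18. C. Gerbelot and R. Berthier, *Graph-based approximate message passing iterations*, Inf. Inference **12** (2023); arXiv:2109.11905, Appendix B.
19. P. Diaconis, S. Holmes and S. Janson, *Threshold graph limits and random threshold graphs*, Internet Math. **5**, 267 (2008).
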